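# Identifying Causal Models with Intersecting Cycles by Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a linear non-Gaussian structural equation model (SEM) only up to the reversal of cycles. Lacerda et al. (2008) showed that stability removes this ambiguity when the cycles of the true graph are disjoint. We extend their theorem to graphs whose cycles intersect in any pattern, provided that the lengths of the paths between branch points are far from satisfying a small integer relation. Nothing beyond stability is assumed about the coefficients, and one linear assignment finds the true model. The extension covers almost every strongly connected graph with $n$ vertices and $n+k$ edges, for $1\le k\le \log n/(40\log\log n)$. The original theorem covers none of these graphs. We also show that some condition on lengths is unavoidable, and give a necessary and sufficient condition when each strong component has at most two cycles.

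## 1 Linear SEMs and stability

### 1.1 The model and its candidates

We consider SEMs
$$\mathbf x=B\mathbf x+\mathbf e, \tag{1}$$
where $B$ is a real matrix with zero diagonal and $W=I-B$ is invertible. The errors are jointly independent with finite non-zero variances, and at most one is Gaussian.

The graph $G$ of $B$ has an edge $j\to i$ when $b_{ij}\ne0$, and we write $b_e$ for the coefficient of an edge $e$. Cycles are directed and simple. The *cycle-product* $\pi_C$ is the product of the coefficients on the cycle $C$. A real or complex matrix is *stable* if its spectral radius $\rho$ is less than 1.

A permutation $\sigma$ is *admissible* if $W_{i,\sigma(i)}\neq0$ for all $i$. Such a permutation picks out a set of vertex-disjoint cycles of $G$ and sends each of their vertices to its predecessor.

Solving equation $i$ for $\mathbf x_{\sigma(i)}$, for every $i$, gives a SEM with matrix $B^\sigma$, which we call a *candidate*. Its graph $G^\sigma$ is obtained by reversing the chosen cycles and replacing every other edge $j\to i$ by $j\to\sigma(i)$. Distinct permutations give distinct candidates, because $W$ is invertible.

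Independent components analysis (ICA) recovers $W$ up to the order and scale of its rows. The candidates are exactly the SEMs of the above kind that entail the distribution of $\mathbf x$ [8, Theorems 1 and 2].

Put $w_\sigma=\operatorname{sgn}(\sigma)\prod_iW_{i,\sigma(i)}$. This is the product of $-\pi_C$ over the cycles of $\sigma$. Let $d(\sigma,\tau)$ count the indices at which $\sigma$ and $\tau$ differ. Expanding the determinant gives
$$f_\sigma(t):=\sum_\tau w_\tau\,t^{d(\sigma,\tau)}=w_\sigma\det(I-tB^\sigma). \tag{2}$$
So $B^\sigma$ is stable exactly when $f_\sigma$ has no zero with $|t|\le1$.

### 1.2 An illustration

Take
$$\mathbf x_1=-1.6\,\mathbf x_2-0.7\,\mathbf x_4+\mathbf e_1,\qquad \mathbf x_i=\mathbf x_{i-1}+\mathbf e_i\quad(i=2,3,4).$$
The graph is a 4-cycle with the chord $2\to1$. For the transposition $\sigma=(1\,2)$,
$$f_{\rm id}=1+1.6t^2+0.7t^4,\qquad f_\sigma=1.6+t^2+0.7t^3=(t+2)(0.7t^2-0.4t+0.8).$$
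All their zeros lie outside the closed unit disc, so two candidates are stable.

Now replace the chord $2\to1$ by $3\to1$. The two cycles still intersect. Yet Theorem 8 shows that a stable SEM with this graph is always the only stable candidate, whatever its coefficients. The difference lies in the lengths of the paths.

## 2 The problem and earlier work

### 2.1 The problem of identifying graphs

Call $G$ *identifying* if, for every stable $B$ with graph $G$, no other candidate is stable. The problem is to find out which graphs are identifying.

The cycles of an admissible $\sigma$ lie inside strong components. Hence all candidates are block triangular for the same partition, and their diagonal blocks are the candidates of the diagonal blocks of $B$. It follows that $G$ is identifying if and only if each of its strong components is.

If $H$ is strongly connected then so is $H^\sigma$, since a redirected edge $j\to\sigma(i)$ can be continued to $i$ along the reversed cycle. This invariance of the components is known [9, 11].

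### 2.2 Lacerda et al.'s theorem and later work

Lacerda, Spirtes, Ramsey and Hoyer proved that graphs with disjoint cycles are identifying [8, Theorem 6]. These are the graphs in which every strong component is a vertex or a cycle. They observed that intersecting cycles give several stable candidates in some SEMs and just one in others.

Dai et al. [3] recover the local part of the stable model, assuming disjoint cycles. They point out that a stable model with intersecting cycles can have cycle-products larger than 1. Drton et al. [5] describe the equivalence classes of all graphs, and give a moment-based algorithm for disjoint cycles.

Other recent work allows arbitrary cycles but has a different aim. It finds the equivalence class with latent variables [4], finds the graph of strong components [9], or designs experiments [11]. We know of no earlier result showing that a graph with intersecting cycles is identifying.

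Our main result, Theorem 5, contains the theorem of [8] and allows every pattern of intersections. Corollary 1 measures how many graphs it covers. Theorems 6 and 8 give an obstruction and an exact classification.

## 3 Rothenhäusler et al.'s approach to selecting a candidate

Rothenhäusler et al. [10] assume, in place of stability, that all cycle-products have modulus below 1. The following observation is theirs.

**Theorem 1** *A candidate whose cycle-products all have modulus below 1 is the unique maximizer of $|w_\sigma|$. In particular, at most one candidate has this property.*

**Proof:** Taking this candidate as $B$ multiplies all the weights by a common factor. After that, $|w_{\rm id}|=1$, and $|w_\sigma|=\prod|\pi_C|<1$ for every other $\sigma$. □

The maximizer is found in cubic time by solving a linear assignment problem on the ICA matrix, with cost $-\log|\cdot|$ for each entry. We call this the *assignment rule*. Our task is to derive the hypothesis of Theorem 1 from stability.

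## 4 Replacing disjointness by a condition on lengths

### 4.1 Nonresonant graphs

Let $H$ be a strongly connected graph with $n\ge2$ vertices and $n+m-1$ edges. Let $g$ be the length of its shortest cycle, and put $R=n/g$.

A *circulation* assigns an integer $z_e$, of either sign, to each edge, so that inflow equals outflow at every vertex. Its *length* is $\sum_ez_e$. A cycle is a circulation with entries 0 and 1.

We call $H$ *nonresonant* if no non-zero circulation with $\max_e|z_e|\le(16mR)^3$ has length zero. A single cycle is nonresonant, since its only circulations are its multiples.

### 4.2 Separated subdivisions

Let $\Gamma$ be a directed multigraph with $c$ edges, where loops are allowed. Its *subdivision* with lengths $\ell=(\ell_1,\dots,\ell_c)$ replaces edge $j$ by a directed path of $\ell_j$ edges through new vertices. We call these paths *chains*. Thus $\Gamma$ records how the cycles intersect, and $\ell$ records how long they are.

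Put $N=\sum_j\ell_j$ and $K=(32cN/\min_j\ell_j)^3$. We call $\ell$ *separated* if
$$\Big|\sum_j\nu_j\ell_j\Big|>cK\qquad\text{for all non-zero }\nu\in\mathbb Z^c\text{ with }\max_j|\nu_j|\le K. \tag{3}$$
A subvector of a separated vector is separated, because deleting entries does not increase $c$ or $K$.

## 5 Theory

### 5.1 Classical inequalities

We use the following standard facts.

- *Bernstein's inequality.* A complex trigonometric polynomial $Q$ of degree at most $D$ satisfies $\max|Q'|\le D\max|Q|$. This includes ordinary polynomials on the unit circle.
- *Growth.* If $Q$ is a polynomial of degree at most $D$ and $0<r<1$, then $\max_{|t|=1}|Q|\le r^{-D}\max_{|t|=r}|Q|$.
- *Harnack's inequality.* A positive harmonic function $T$ on the half-plane $\operatorname{Re}s>0$ satisfies $T(s_1)\le(s_2/s_1)T(s_2)$ for $0<s_1\le s_2$.

Also, a non-constant polynomial $f$ of degree at most $D$ with no zero in the closed unit disc satisfies
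$$\operatorname{Re}\big(\overline{f(t)}\,tf'(t)\big)<\tfrac D2|f(t)|^2\qquad(|t|=1). \tag{4}$$
Indeed, $tf'/f$ is the sum of $t/(t-\zeta)$ over the zeros $\zeta$, and each term has real part below $1/2$.

### 5.2 Stability hardly depends on the signs

In Sections 5.2 and 5.3, $H$ is nonresonant with parameters $n,m,g,R$, and $B$ is a stable matrix with graph $H$. Put
$$\delta=\frac1{400mR^2}.$$
For a real vector $\alpha$ indexed by the edges, let $B[\alpha]$ have entries $|b_e|\exp(\mathrm i\alpha_e)$. Write $|B|=B[0]$.

The idea of this subsection comes from the Hale–Silkowski criterion [7, Chapter 9]. By that criterion, a stable difference equation with rationally independent delays stays stable when the phases of its coefficients are changed. Integer lengths are always rationally dependent, so we need an approximate version. We use the kernel method for Kronecker's theorem [2, 6].

**Theorem 2** *For every cycle $C$ and every $\alpha$, there is a vector $\varphi$, vanishing on $C$, such that $\sum_e|\varphi_e|\le\delta$ and $B[\alpha+\varphi]$ is stable.*

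**Proof:** Ignoring directions, choose a spanning tree that contains all but one edge of $C$. Number the $m$ non-tree edges, starting with the one on $C$. Let $z^j$ be the circulation around the fundamental cycle of edge $j$, with value 1 on that edge, and let $\lambda_j$ be its length. Then $z^1=C$, $\lambda_1\ge g$, and $|\lambda_j|\le n$.

Write $B=B[\beta]$. For real $\tau$, let $\theta_j(\tau)\in[-\pi,\pi]$ be congruent to $\lambda_j\tau+\langle z^j,\beta-\alpha\rangle$ modulo $2\pi$. Let $\varphi$ be $\theta_j(\tau)$ on non-tree edge $j$ and zero on the tree.

Then $B[\alpha+\varphi]$ is similar to the stable matrix $\exp(\mathrm i\tau)B$. To see this, conjugate by a diagonal unitary matrix to match the phases on the tree. The remaining phases then match, because the total phases around the $z^j$ agree. It remains to choose $\tau$.

Let $J=\lfloor4096m^2R^3\rfloor$. If $\nu\in\mathbb Z^m$ is non-zero and $\max|\nu_j|\le J$, then $\sum\nu_jz^j$ is a non-zero circulation with entries of modulus at most $mJ\le(16mR)^3$. Hence
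$$\textstyle\sum_j\nu_j\lambda_j\ne0. \tag{5}$$

Let $\Psi(\theta)$ be the multiple of
$$\Big|\sum_{l=1}^J\sin\frac{l\pi}{J+1}\,\exp(\mathrm il\theta)\Big|^2$$
that has mean 1. This is the Fejér–Korovkin kernel. Its degree is $J-1$, and $\Psi(\theta)\cos\theta$ has mean $\cos\frac\pi{J+1}$.

By (5), only constant terms survive when we average $\prod_j\Psi(\theta_j(\tau))$ over $\tau\in[0,2\pi]$. The same is true after multiplying by one factor $\cos\theta_j(\tau)$. So the product is a probability density with respect to $d\tau/2\pi$, under which $\mathbb E\cos\theta_j=\cos\frac\pi{J+1}$.

Since $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$ on $[-\pi,\pi]$, we get $\mathbb E|\theta_j|\le5/(J+1)$. Some $\tau$ therefore satisfies
$$\sum_{j\ge2}\big(|\theta_j|+R|\theta_1|\big)\le\frac{10mR}{J+1}\le\delta .$$
Replace $\tau$ by $\tau-\theta_1/\lambda_1$. This makes $\theta_1$ zero, and increases each other $|\theta_j|$ by at most $R$ times the old $|\theta_1|$. □

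**Theorem 3** $\rho(|B|)<\exp\big(1/(49mn)\big)$.

**Proof:** Write $\rho(|B|)=\exp(s_0)$. We may assume $s_0\ge0$. By Theorem 2 there is a stable $M=B[\varphi]$ with $\sum|\varphi_e|\le\delta$. The function
$$T(s)=\operatorname{Re}\operatorname{tr}\big(I-\exp(-s)M\big)^{-1}$$
is harmonic on $\operatorname{Re}s>0$. It is positive there, as each eigenvalue of $M$ makes a positive contribution.

By the Perron–Frobenius theorem, $\exp(-s_0)|B|$ is diagonally similar to an irreducible stochastic matrix. So its weights define a probability distribution on the walks that start at a given vertex $v$ and stop at their first return to $v$.

Let $\Lambda\ge g$ be the length of such a walk, and let $\psi$ be the sum of $\varphi$ along it. The walk splits into at most $\Lambda/g$ cycles, so $|\psi|\le\delta\Lambda/g$. For $\eta>0$ the Neumann series converges absolutely, and gives
$$T(s_0+\eta)=\sum_v\operatorname{Re}\frac1{1-\Phi_v},\qquad\Phi_v=\mathbb E_v\exp(-\eta\Lambda+\mathrm i\psi).$$

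At $s_2=s_0+1/g$ we have $|\Phi_v|\le\exp(-1)$, so $T(s_2)\le2n$.

Next take $\eta=\delta/g$ and $s_1=s_0+\eta$, so that $|\psi|\le\eta\Lambda$. Put $X_v=1-\mathbb E_v\exp(-\eta\Lambda)$. Then $\operatorname{Re}(1-\Phi_v)\ge X_v$. Since $x\exp(-x)\le1-\exp(-x)$, we also have $|1-\Phi_v|\le2X_v$. Therefore
$$T(s_1)\ge\frac14\sum_v\frac1{X_v}=\frac14\operatorname{tr}\big(I-\exp(-s_1)|B|\big)^{-1}\ge\frac1{4\eta}=100mRn .$$
The last inequality keeps only the Perron eigenvalue. The other eigenvalues contribute terms with positive real part.

Harnack's inequality now gives $50mR\le s_2/s_1\le1+1/(gs_1)$. Hence $s_0<s_1\le1/(49mRg)=1/(49mn)$. □

### 5.3 Stability forces every cycle-product below 1

Theorem 3 bounds the cycle-products by a number slightly above 1. That is not enough for uniqueness: the counterexamples in Theorem 6 have a cycle-product arbitrarily close to $-1$. The next theorem closes this gap, however weakly the cycles are coupled.

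**Theorem 4** *If $B$ is stable and its graph is nonresonant, then $|\pi_C|<1$ for every cycle $C$.*

**Proof:** Suppose that a cycle $C$ of length $p$ has $a=|\pi_C|\ge1$. After conjugating by a positive diagonal matrix, we may assume that $|b_e|=a^{1/p}$ on $C$.

Introduce a variable $u$, and a variable $y_e$ for each edge outside $C$. Let $M(u,y)$ have entries $u|b_e|$ on $C$ and $y_e|b_e|$ elsewhere. Call $y_e$ an *exit variable* if $e$ starts at a vertex of $C$. There are at most $m-1$ exit variables, because every out-degree is positive and the out-degrees sum to $n+m-1$.

Let $U(y)$ be the principal minor of $I-M(u,y)$ on the vertices outside $C$, with $U=1$ if there are none. Expanding over sets of disjoint cycles gives
$$P(u,y):=\det(I-M(u,y))=(1-au^p)U(y)-V(u,y),$$
where every monomial of $V$ contains an exit variable. Put
$$S(y)=-P(1,y)=(a-1)U(y)+V(1,y),\qquad V_1(y)=\frac{\partial V}{\partial u}(1,y).$$
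The polynomials $S,U,V_1$ have degree at most 1 in each variable and total degree at most $n$.

Let $\|\cdot\|$ denote the maximum modulus on the torus where all $|y_e|=1$, and let $Z=\|SU\|$. By Theorem 2, $M(1,y)$ is stable at some point of the torus, and $S\neq0$ there. Also $U(0)=1$. Hence $Z>0$.

*Step 1: $V$ is small relative to $U$.* Let $\varepsilon=1/(49m)$, $s=\varepsilon/n$ and $r=\exp(-s)$. By Theorem 3, $\rho(r|B|)<1$.

Suppose that all $|y_e|=r$ and $|u|\le1$. Then $U(y)\ne0$, and taking a Schur complement gives
$$P/U=\det\big(I-ua^{1/p}\Pi-F(y)\big). \tag{6}$$
Here $\Pi$ is the permutation matrix of $C$. The entry $F_{ij}(y)$ sums the weights of the walks of positive length from $j$ to $i$ that use no edge of $C$ and have no interior vertex on $C$. Entrywise, $|F(y)|\le F^+:=F(r,\dots,r)$.

There is a positive vector $v$ with $r|B|v\le v$. Eliminating the coordinates outside $C$ gives
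$$(ra^{1/p}\Pi+F^+)v_C\le v_C .$$
Following $C$ around shows that $a\le r^{-p}$, and that any two entries of $v_C$ have ratio at most $r^{-p}$. Summing the coordinates of the inequality, and using $a\ge1$, then gives
$$\sum_{i,j}F^+_{ij}\le p(1-r)r^{-p}\le ps\exp(ps).$$

Expand (6), choosing each factor from $I$, from $\Pi$ or from $F$. The terms that use $F$ add up to $-V/U$.

Each such term is determined by the set of entries of $F$ that it uses. Indeed, the non-zero entries of $I+\Pi$ form a single cycle in the bipartite graph of rows and columns. Deleting at least one row and column leaves a union of paths, which has at most one perfect matching.

The factors not taken from $F$ have a product of modulus at most $a$. As $ps\le1/49$,
$$|V/U|\le a\Big(\prod_{i,j}(1+F^+_{ij})-1\Big)\le\exp(ps)\big(\exp(ps\exp(ps))-1\big)\le2ps .$$

So whenever all $|y_e|=r$, we have $|S|\le4ps|U|$. Bernstein's inequality in $u$ also gives $|V_1|\le2p^2s|U|\le2p\varepsilon|U|$. Multiply both bounds by $|S|$, and note that $|SU|\le Z$ at these points by the maximum principle.

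Now apply the growth inequality along the lines $t\mapsto ty$. It costs a factor $r^{-2n}=\exp(2\varepsilon)<1.05$, and yields
$$n\|S\|^2\le5p\varepsilon Z,\qquad\|SV_1\|\le3p\varepsilon Z. \tag{7}$$

*Step 2: stability bounds the real part of $S\overline U$.* Let $y$ be a point of the torus at which $M(1,y)$ is stable. Then $f(t)=P(t,ty)$ has no zero in the closed unit disc, and
$$f(1)=-S,\qquad f'(1)=-(paU+V_1+\dot S),\qquad\text{where }\dot S=\tfrac{d}{dt}S(ty)\big|_{t=1}.$$
Bernstein's inequality gives $|\dot S|\le n\|S\|$. Apply (4) at $t=1$; its non-strict form also holds for constant $f$. Together with (7), this gives
$$pa\operatorname{Re}(S\overline U)\le\tfrac{3n}2\|S\|^2+\|SV_1\|\le11p\varepsilon Z .$$

On the torus, $S\overline U$ is a trigonometric polynomial of degree at most 1 in each phase, with maximum modulus $Z$. So it is $Z$-Lipschitz in each phase. By Theorem 2, every point of the torus is within total phase distance $\delta$ of a point where $M(1,y)$ is stable. Hence, on the whole torus,
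$$\operatorname{Re}(S\overline U)\le(11\varepsilon+\delta)Z\le\mu:=\frac Z{4m}. \tag{8}$$

*Step 3: the contradiction.* Choose $y$ on the torus with $|SU|=Z$, and multiply all exit variables by $\xi$. This does not change $U$. So $S\overline U$ becomes a polynomial $\sum_{j=0}^{m-1}\gamma_j\xi^j$, with $\gamma_0=(a-1)|U|^2\ge0$.

By (8), the function $\mu-\operatorname{Re}\sum_j\gamma_j\xi^j$ is non-negative on $|\xi|=1$. Its mean is $\mu-\gamma_0$, and its $j$-th Fourier coefficient is $-\gamma_j/2$ for $j\ge1$. Thus $\gamma_0\le\mu$ and $|\gamma_j|\le2\mu$. Setting $\xi=1$ gives $Z\le2m\mu=Z/2$, which contradicts $Z>0$. □

By Theorems 1 and 4, the assignment rule recovers every stable SEM whose non-trivial strong components are nonresonant.

### 5.4 Only one candidate is stable

To exclude all the other candidates, we apply Theorem 4 to their graphs as well.

**Theorem 5 (main theorem)** *Suppose that each strong component of $G$ is a single vertex, a cycle, or a subdivision of a directed multigraph with separated lengths. Then every stable SEM with graph $G$ is the only stable SEM that entails its distribution, and the assignment rule returns it.*

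**Proof:** It suffices to show that $H^\sigma$ is nonresonant for every non-trivial component $H$ and every admissible $\sigma$. Theorem 4, applied to the diagonal blocks, then shows that every stable candidate has all its cycle-products below 1 in modulus. Theorem 1 gives the conclusion.

If $H$ is a cycle, so is $H^\sigma$. Otherwise, let $H$ have $c$ chains with separated lengths. By (3), each length is greater than 2.

Every chain either lies on a cycle of $\sigma$, or has no edge or interior vertex on one. Let $A$ be the set of chains of the second kind whose last vertex is moved by $\sigma$. Let $H^*$ be $H$ with the cycles of $\sigma$ reversed and nothing redirected. Then $H^\sigma$ is obtained from $H^*$ by replacing the last edge $v\to w$ of each chain in $A$ by $v\to\sigma(w)$.

Given a circulation $z$ on $H^\sigma$, reroute the flow on each such edge along $v\to w\to\sigma(w)$. The result is a circulation on $H^*$, so it has a constant value $\nu_j$ along chain $j$. The rerouting can be undone, so $\nu\neq0$ if $z\ne0$.

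Rerouting affects only edges that were last in their chains in $H$. Hence each $\nu_j$ is one of the entries of $z$. Counting the added flow gives
$$\sum_ez_e=\sum_j\nu_j\ell_j-\sum_{j\in A}\nu_j. \tag{9}$$

Applied to a cycle, (9) shows that $H^\sigma$ has $g\ge\min\ell_j-1\ge\frac12\min\ell_j$. It also has $n\le N$ and $m\le c$. So its parameter $(16mR)^3$ is at most $K$.

Finally, let $z$ be non-zero with entries of modulus at most $K$. The first sum on the right of (9) has modulus greater than $cK$, and the second has modulus at most $cK$. So $z$ has non-zero length. □

The first two kinds of component give the theorem of [8]. The third kind is typical in two senses.

**Corollary 1**

*(a) Subdivide any directed multigraph with $c$ edges, using independent lengths uniform on $\{L+1,\dots,2L\}$. The result is identifying with probability at least $1-(10c)^{6c+7}/L$.*

*(b) Let $1\le k\le\log n/(40\log\log n)$. Among the strongly connected graphs on $\{1,\dots,n\}$ with $n+k$ edges, the fraction that are identifying tends to 1 as $n\to\infty$, uniformly in $k$.*

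**Proof:** In both parts it suffices to bound the probability that the lengths are not separated.

(a) Here $K\le K_0=(64c^2)^3$. There are at most $(3K_0)^c$ vectors $\nu$ to consider. Each satisfies $|\nu\cdot\ell|\le cK_0$ with probability at most $3cK_0/L$. The claim follows from $3K_0\le(10c)^6$.

(b) The total degrees exceed 2 by $2k$ altogether, so between 1 and $2k$ vertices have total degree at least 3. The graph is a subdivision of a multigraph $\Gamma$ on these vertices. Its number of edges satisfies $2\le c\le3k\le\log n$ for large $n$.

Condition on the labelled multigraph $\Gamma$, and number its edges. A graph is specified by a composition $\ell$ of $N=n+k$ into $c$ positive parts, together with an ordering of the remaining vertices. Every graph arises equally often, once for each permutation of the parallel edges of $\Gamma$.

We may therefore take $\ell$ to be uniform on the compositions that produce no self-loops or parallel edges. The excluded compositions have a part equal to 1, so they are not separated. It is thus enough to treat a uniform choice among all compositions.

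Suppose $\nu$ is non-constant, say $\nu_1\ne\nu_2$. Then $\ell$ is determined by $\nu\cdot\ell$ and $(\ell_1+\ell_2,\ell_3,\dots,\ell_c)$. So $\nu\cdot\ell$ takes any given value with probability at most
$$\binom{N-1}{c-2}\Big/\binom{N-1}{c-1}=\frac{c-1}{N-c+1}\le\frac{2c}N .$$

Taking unit vectors for $\nu$ shows that $\min\ell_j\ge N/\log^3n$, except with probability at most $2c^2/\log^3n\le2/\log n$. Outside this event, $K\le K_0=\frac13\log^{13}n$ for large $n$.

A non-zero constant $\nu$ has $|\nu\cdot\ell|\ge N>cK_0$. The probability that some non-constant $\nu$ with entries of modulus at most $K_0$ has $|\nu\cdot\ell|\le cK_0$ is at most
$$(3K_0)^c\cdot3cK_0\cdot\frac{2c}N\le\frac{2(\log n)^{39k+15}}n\le2(\log n)^{15}n^{-1/40},$$
which tends to 0. □

The long chains need not consist of observed variables. They can also stand for time lags.

**Corollary 2** *Let $B$ have any graph, and let the lags $\ell_{ij}$ on its edges be separated. Suppose that the system $\mathbf x_i[t]=\sum_jb_{ij}\mathbf x_j[t-\ell_{ij}]+\mathbf e_i$, with errors constant in time, is asymptotically stable. Then the assignment rule recovers $B$ from the equilibrium distribution, without knowledge of the lags.*

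**Proof:** The equilibrium satisfies (1). Storing the delayed values along each edge turns the system into a one-step system. Its matrix is stable, its graph is the subdivision with lengths $\ell_{ij}$, and its cycle-products are those of $B$. By the proof of Theorem 5, these have modulus below 1. Now apply Theorem 1 to $B$. □

### 5.5 Divisibility destroys uniqueness

**Theorem 6** *Suppose $G$ contains two distinct cycles, of lengths $p$ and $q$, whose intersection is a path with $h\ge1$ vertices. Put $r=p+q-2h+1$. If $p$ divides $q$ or $r$, then $G$ is not identifying.*

**Proof:** First set all coefficients outside the two cycles to zero. There are then three admissible permutations: the identity, and one for each cycle. The last two differ on the $p+q-h$ vertices of the union, except at the $h-1$ vertices where the cycles have a common predecessor. So their distance is $r$.

Let $\sigma$ reverse the cycle of length $p$. By (2),
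$$f_{\rm id}=w_0+w_1t^p+w_2t^q,\qquad f_\sigma=w_1+w_0t^p+w_2t^r .$$
Up to a common factor, every triple of non-zero real weights can be realized. Exchanging $w_0$ with $w_1$ and $q$ with $r$ exchanges the two polynomials, so we may assume $q=jp$.

Take $w_0=1$, $w_1=1+\kappa\varepsilon$ and $w_2=(-1)^j\varepsilon$. As $\varepsilon\downarrow0$, each zero of either polynomial tends to infinity, or has the form $t=\omega+O(\varepsilon)$ with $\omega^p=-1$. Since $\omega^q=(-1)^j$, zeros of the second kind satisfy
$$|t|^p=1+(1-\kappa)\varepsilon+O(\varepsilon^2)\quad\text{for }f_{\rm id},$$
$$|t|^p=1+(\kappa-\operatorname{Re}\omega^{p+q+r})\varepsilon+O(\varepsilon^2)\quad\text{for }f_\sigma .$$

Each such $\omega$ has even order, while $p+q+r$ is odd. Hence $\omega^{p+q+r}\neq1$, and we can choose $\kappa$ with $\max_\omega\operatorname{Re}\omega^{p+q+r}<\kappa<1$.

For small $\varepsilon$, both $B$ and $B^\sigma$ are then stable. By continuity, they remain stable when the other edges of $G$ receive small non-zero coefficients. □

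It follows that the size of $L$ in Corollary 1(a) is best possible, up to a factor of order $\log c$ in the exponent.

**Corollary 3** *For every odd $c\ge5$ there is a strongly connected multigraph with $c$ edges whose random subdivision, as in Corollary 1(a) with $L\ge2$, is identifying with probability at most $2L(3/4)^{(c-1)/4}$.*

**Proof:** Let $c=2j+1$. Take a cycle on $j$ vertices, double each edge, and add a loop at one vertex. Condition on the length $p$ of the loop, and let $\ell_i,\ell_i'$ be the lengths of the $i$-th pair of edges. By Theorem 6, the graph is not identifying if one of the $2^j$ other cycles has length divisible by $p$.

The fraction of these cycles with length divisible by $p$ is
$$\frac1p\sum_{\omega^p=1}Y_\omega,\qquad Y_\omega=\prod_{i=1}^j\frac{\omega^{\ell_i}+\omega^{\ell_i'}}2 .$$
For $\omega\ne1$, summing a geometric series gives $|\mathbb E\,\omega^{\ell_i}|\le1/(L\sin\frac\pi{2L})\le1/\sqrt2$. Hence $\mathbb E|Y_\omega|^2\le(3/4)^j$.

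Since $Y_1=1$, the fraction can vanish only if $\sum_{\omega\ne1}|Y_\omega|\ge1$. By Markov's inequality, this has probability at most $2L(3/4)^{j/2}$. □

### 5.6 For two cycles, divisibility is the only obstruction

Case (a) of the next theorem belongs to the classical theory of trinomials [1]. We include a proof that covers both cases.

**Theorem 7** *Let $f=1-at^p+\sum_jb_jt^{d_j}$, with positive exponents, have no zero in the closed unit disc. Then $|a|<1$ in each of the following cases:*

*(a) there is only one $d_j$, and $p$ does not divide it;*

*(b) the exponents $p,d_1,d_2,\dots$ are distinct, and the largest is less than twice the smallest.*

**Proof:** Suppose $|a|\ge1$. After rotating $t$, we may assume $a\ge1$. Let $D$ be the largest exponent. If $D=p$, the product of the zeros has modulus $1/a\le1$, which is impossible. So $D>p$.

In both cases the $d_j$ are non-zero and distinct modulo $p$. Averaging (4) over the $p$-th roots of unity therefore gives
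$$pa(a-1)+\sum_jd_j|b_j|^2<\frac D2\Big((a-1)^2+\sum_j|b_j|^2\Big).$$
In case (b) this is impossible, because every exponent exceeds $D/2$. In case (a) we have $d_1=D$, so the inequality gives $|b_1|<a-1$. Rouché's theorem then places $p$ zeros in the disc. □

A *bundle* with parameters $(h_0,\dots,h_m)$, where $m\ge2$, consists of a path with $h_0$ vertices and $m$ paths from its last vertex back to its first. These return paths have $h_1,\dots,h_m$ edges, and their interior vertices are new and distinct. A bundle has $m$ cycles, and they all intersect. Put $d_{ij}=h_i+h_j-1$.

**Theorem 8** *Suppose that $m=2$, or that $\max h_i\le3\min h_i-2$. Then the bundle is identifying if and only if, for all distinct $i,j\ge1$, the number $d_{0i}$ divides neither $d_{0j}$ nor $d_{ij}$. In the second case, this holds exactly when $h_0,\dots,h_m$ are distinct.*

**Proof:** Necessity is Theorem 6. As in its proof, the admissible permutations are $\sigma_0=\mathrm{id}$ and one $\sigma_i$ for each cycle, and
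$$f_{\sigma_i}=w_i+\sum_{j\neq i}w_jt^{d_{ij}}.$$

In the second case, $\max_{j\ne i}d_{ij}<2\min_{j\ne i}d_{ij}$ for each $i$. Divisibility among these numbers is then equality. So the condition says that the $h_i$ are distinct.

Assume the condition, and suppose that $B$ and $B^{\sigma_i}$ are both stable for some $i\ge1$. Apply Theorem 7 with $p=d_{0i}$. For $f_{\sigma_0}/w_0$ it gives $|w_i|<|w_0|$. For $f_{\sigma_i}/w_i$ it gives $|w_0|<|w_i|$, a contradiction. □

A strongly connected graph with exactly two cycles is a cycle with one ear, so it is a bundle with $m=2$. Theorem 8 therefore settles the problem for all graphs with at most two cycles in each strong component.

The two graphs of Section 1.2 have parameters $(2,1,3)$ and $(3,1,2)$, and only the second passes the test. For even $m$, the consecutive parameters $m/2+1,\dots,3m/2+1$ give an identifying graph with $m$ mutually intersecting cycles on just $m^2+m+1$ vertices.

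## 6 Discussion

No pattern of intersections between cycles prevents stability from identifying a linear non-Gaussian SEM. For each pattern, almost all choices of long path lengths give an identifying graph, and the guarantee holds for all stable coefficients. As in Theorem 6 of [8], we have assumed that there are no self-loops.

We have not characterized all identifying graphs. The constants in Theorem 5 are also large, so for small graphs with intersecting cycles only Theorems 6 and 8 are informative. Several questions are left open:

- Is there a necessary and sufficient condition for all components with three or more cycles, and can it be checked efficiently?
- At what value of $k$ does a typical strongly connected graph with $n+k$ edges stop being identifying? Corollary 3 concerns one family of multigraphs, and does not answer this.
- Can the factor $\log c$ between the exponents in Corollaries 1(a) and 3 be removed?
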